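# The Optimal Rate of Normal Approximation for Differentially Private Estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smith (STOC 2011) showed that many asymptotically normal statistics have differentially private versions with the same limit law, but gave no rate of convergence. We find the optimal exponent for real-valued statistics and any fixed privacy parameter $\varepsilon$.

If a statistic, centered and scaled by $\sqrt n$, is within Kolmogorov distance $O(n^{-a})$ of its normal limit, then it has a private version within distance $O(n^{-2a/(2a+3)}\log^2 n)$. For every $a>0$ we construct a statistic for which no private algorithm improves this exponent, even if the data distribution stays fixed as $n$ grows.

For the sample mean we also find the leading constant. Suppose the standardized $s$-th moment is bounded, where $2<s<5$, and the mean and variance lie in known ranges. Then the minimax distance is asymptotic to an explicit multiple of $n^{-(s-2)/(s+1)}$. Under privacy, three moments therefore give the rate $n^{-1/4}$, and the Berry–Esseen rate $n^{-1/2}$ takes five.

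**Keywords:** Differential Privacy, Berry–Esseen Bounds, Lower Bounds

## 1. INTRODUCTION

Smith [Smi11] proved that privacy can be free in the limit. Every "generically asymptotically normal" statistic $T$, under mild restrictions on its dimension and range, has a private version whose distribution merges with that of $T$. He remarked that a bound on the speed of merging would need an assumption on how fast $T$ itself converges.

We ask how much such an assumption can buy. Roughly, the answer is:

> A statistic that becomes normal at rate $n^{-a}$ has a private version that becomes normal at rate $n^{-2a/(2a+3)}$, and in general it has no faster one.

The private exponent is always smaller than $a$. The usual rate $n^{-1/2}$ turns into $n^{-1/4}$. To guarantee the exponent $1/2$ privately, one must start from $a=3/2$.

The loss is a loss of information, so recalibrating the output cannot repair it. Our proof exhibits pairs of distributions that $T$ tells apart better than every private test does, by a margin of order $n^{-2a/(2a+3)}$.

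The loss also occurs for the sample mean. Let $\beta$ bound the standardized third absolute moment. Esseen [Ess56] showed that the nonprivate error is asymptotically at most $0.4097\ldots\,\beta\, n^{-1/2}$, and that this constant is sharp. When the mean and variance lie in known ranges, we show that the private minimax error is asymptotic to

$$0.1422\ldots\,\sqrt{\kappa(\varepsilon)(\beta-1)}\;n^{-1/4},\qquad\text{where}\quad \kappa(\varepsilon)=\frac{\min\{4e^\varepsilon,\;2e^\varepsilon+4\}}{(e^\varepsilon-1)^2}.$$

The estimator that attains it applies randomized response to the tail of the sample. Its form changes at $\varepsilon=\ln2$.

**Previous Work.**
Lower bounds based on rare outliers appear in [CH12, BD14, KSU20]. They bound the total estimation error up to constant factors. In our regime the sampling error dominates that total.

Closest to our work is the bias–accuracy–privacy trilemma of Kamath et al. [KMR+23]. It shows that the tradeoff between clipping bias and added noise is inherent in private mean estimation, and the same tradeoff lies behind our exponent. Their theorem concerns total mean squared error, again up to constants. We must detect noise that is polynomially smaller than the sampling error, using only distribution functions.

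For private simple hypothesis tests, Canonne et al. [CKM+19] determine the sample complexity up to constants. Chen, Pasupathy and Awan [CPA26] obtain first-order efficient estimators and tests under subexponential tails. Other recent work reduces the sample overhead of black-box estimation [BLMS26] and the cost of private resampling [PSLM26]. We know of no earlier lower bound showing that central differential privacy slows the rate of normal approximation.

**Basic Tools.**
Our general upper bound retunes Smith's algorithm. It uses subsample-and-aggregate [NRS07], the exponential mechanism [MT07] and the Laplace mechanism [DMNS06]. Its analysis is a pseudomoment argument in the style of [Zol97].

Treating the head and tail of a sample separately is an idea from [KMR+23]. Unbiased randomizers with few outputs appear in [DJW18, ZZY+21], and the reduction to extreme likelihood ratios appears in [KOV16]. Our sharp lower bound uses a quantitative form of the Bayesian proof of the Hájek–Le Cam convolution theorem [vdV98, Ch. 8].

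**Preliminaries.**
Write $\Phi$ and $\varphi$ for the standard normal c.d.f. and density, and $\mathsf K(Y)=\sup_x|\Pr(Y\le x)-\Phi(x)|$. The distance in [Smi11] uses intervals instead of half-lines and is within a factor 2 of this one. We use two classical bounds [Pet95, Ch. 5].

* *Berry–Esseen.* If $Y_i$ are i.i.d. with mean 0 and variance 1, and $2<s\le3$, then $\mathsf K(n^{-1/2}\sum_{i\le n}Y_i)\le C\,\mathbb E|Y_1|^s\,n^{1-s/2}$.
* *Smoothing.* For every $Y$ and $M>0$, $\mathsf K(Y)\le C\int_{-M}^M|\mathbb Ee^{itY}-e^{-t^2/2}|\,\frac{dt}{|t|}+C/M$.

By Taylor's theorem, adding an independent centered variable of variance $v$ increases $\mathsf K$ by at most $v$. Shifting by a small $u$, or scaling by $1+u$, increases it by $O(|u|)$.

**Differential Privacy.**
The sample size $n$ is public, and two data sets are neighbors if one record is replaced. An algorithm is $(\varepsilon,\delta)$-private if $\Pr(A(x)\in F)\le e^\varepsilon\Pr(A(x')\in F)+\delta$ for all neighbors $x,x'$ and events $F$. It is $\varepsilon$-private if $\delta=0$. For data sets that differ in $j$ records, the same inequality holds with parameters $(j\varepsilon,\,je^{j\varepsilon}\delta)$. This is called *group privacy*.

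Privacy under insertions and deletions implies our notion with $\varepsilon$ doubled and $\delta$ multiplied by $1+e^\varepsilon$. The exponents in our lower bounds therefore apply to it as well. Throughout, $\varepsilon>0$ is fixed and "estimator" means a sequence indexed by $n$.

**Rates of Asymptotic Normality.**
Let $T$ be a real-valued statistic with true value $T(P)$ and asymptotic variance $\sigma_P^2>0$. For $X\sim P^n$, put

$$\Delta_n(A,P)=\mathsf K\big(\sqrt n\,(A(X)-T(P))/\sigma_P\big).$$

We say that $T$ *has rate $a$ at $P$* if $\Delta_n(T,P)=O(n^{-a})$. Smith calls $T$ *generically asymptotically normal* (g.a.n.) if $\Delta_n(T,P)\to0$, the bias is $O(1/n)$, and the standardized error has bounded third absolute moment.

### 1.1 Main Theorems

**THEOREM 1 (GENERAL STATISTICS).** *Fix $a>0$ and let $\gamma=2a/(2a+3)$.*

*(a) For every $T$ and $\varepsilon$ there is an $\varepsilon$-private estimator $A=A_{T,a,\varepsilon}$ with $\Delta_n(A,P)=O(n^{-\gamma}\log^2n)$ at every $P$ where $T$ has rate $a$.*

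*(b) There are a statistic $T$ and distributions $\{P_b\}$ such that $T$ has rate $a$ at every $P_b$, and the following holds. For every $\varepsilon$ and every $(\varepsilon,\delta_n)$-private estimator $A$ with $\delta_n=o(n^{-\gamma/2})$, some $b$ satisfies*

$$\limsup_{n\to\infty}\;n^{\gamma}\,\Delta_n(A,P_b)>0 .$$

*The rate of $T$ holds in total variation, uniformly in $b$. If $a>1/2$, then $T$ is also g.a.n. at every $P_b$.*

Now let $T$ be the sample mean. Fix $\Lambda\ge2$ and $\beta>1$. Let $\mathcal P_{s,\beta}$ be the set of laws on $\mathbb R$ with $|\mu|\le\Lambda$, $1/\Lambda\le\sigma\le\Lambda$ and $\mathbb E|X-\mu|^s\le\beta\sigma^s$. With $\kappa=\kappa(\varepsilon)$ as above, define

$$x_s=\sqrt{\frac{s-1}{s+1}},\qquad \ell_B=\left[\Big(\frac{s-1}{s}\Big)^{s}\frac{B}{\kappa x_s}\right]^{1/(s+1)},\qquad C_{s,\varepsilon}(B)=\frac{\kappa\,\varphi(x_s)}{2x_s}\,\ell_B^2 .$$

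**THEOREM 2 (THE MEAN).** *Let $2<s<5$, $\gamma=(s-2)/(s+1)$ and $0\le\delta_n=o(n^{-\gamma/2})$. Then*

$$\lim_{n\to\infty}\;n^{\gamma}\inf_A\sup_{P\in\mathcal P_{s,\beta}}\Delta_n(A,P)=C_{s,\varepsilon}(\beta-1),$$

*where $A$ ranges over $(\varepsilon,\delta_n)$-private algorithms. For $s\ge5$, an $\varepsilon$-private estimator achieves $O(n^{-1/2})$ uniformly on $\mathcal P_{s,\beta}$.*

Slow convergence is also typical for fixed distributions. Let $\mathcal M_s$ be the nondegenerate laws with finite $s$-th moment, with the metric $\int(1+|x|^s)\,d|P-Q|$. This is an open subset of a complete metric space, so Baire's theorem applies to it.

**COROLLARY 3.** *Let $2<s<5$, and let $\gamma,\delta_n$ be as in Theorem 2. For every $(\varepsilon,\delta_n)$-private estimator $A$ and positive sequence $r_n=o(n^{-\gamma})$, the set of $P\in\mathcal M_s$ with $\Delta_n(A,P)=O(r_n)$ is meagre.*

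In particular, the sample mean is g.a.n. with rate $1/2$ on all of $\mathcal M_3$, yet no private estimator has an exponent above $1/4$ on all of $\mathcal M_3$.

Wherever $n^{-\gamma}$ appears above, $T$ itself is within $o(n^{-\gamma})$ of normal. Those statements therefore also hold for the Kolmogorov distance between $A(X)$ and $T(X)$. We do not close the $\log^2n$ gap in Theorem 1, and our estimators need to know $a$, or $s$, $\beta$ and $\Lambda$.

## 2. THE CONSTRUCTIONS

This section describes the estimators and hard instances, states the lemmas about them, and deduces the theorems. Section 3 proves the lemmas. We write $\rho=n^{-\gamma}$ and $\nu=\sqrt\rho$.

### 2.1 Retuning Subsample and Aggregate

With $k$ blocks, the standardized bias of the block average is about $\sqrt k\,(n/k)^{-a}$. The privacy noise has standardized variance about $1/k$. The two balance at $k=n^\gamma$.

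> **Algorithm 1** (for large $n$).
> Set $m=\lceil n^{1-\gamma}\rceil$, $k_0=\lceil\log^2n\rceil$, $k=\lfloor n/m\rfloor-k_0$ and $w=(\log n)/\sqrt m$.
> 1. Evaluate $T$ on $k_0+k$ disjoint blocks of size $m$. Call the first $k_0$ values *pilots*.
> 2. Draw $c\in\{iw/2: i\in\mathbb Z,\ |i|\le n\}$ with probability proportional to $\exp(\frac\varepsilon2\,\#\{\text{pilots within }w\text{ of }c\})$.
> 3. Clip the other $k$ values to $[c-3w,c+3w]$. Output their average plus $\mathsf{Lap}(6w/(\varepsilon k))$.

Each record enters at most one of steps 2 and 3, so the algorithm is $\varepsilon$-private.

**LEMMA 4.** *If $T$ has rate $a$ at $P$, then Algorithm 1 has $\Delta_n=O(\rho\log^2n)$.*

### 2.2 A Statistic That Relies on Rare Records

**LEMMA 5 (RARE RECORDS).** *Let $b$ be a uniform sign. Given $b$, let $X$ be a data set of size $n$ with law $\Pi_b$. Suppose that $\log(d\Pi_+/d\Pi_-)=2S(X)$, with $S\sim N(b,1)$ under $\Pi_b$. Obtain $X'$ by altering records of $X$, possibly using $b$. Suppose that, given $X$ and $b$, the number altered is stochastically at most $\mathrm{Bin}(n,\lambda/n)$, where $\lambda\le1$.*

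*Then every $(\varepsilon,\delta)$-private guess of $b$ from $X'$ errs with probability at least*

$$\Phi(-1)-2K^2\lambda^2-K\lambda\delta,$$

*where $K$ depends only on $\varepsilon$.*

**Proof Idea: Rare Evidence Counts Quadratically.**
If an altered record reveals $b$, a nonprivate test gains order $\lambda$. A private test can react to such a record only on data sets where it already randomizes its answer. Randomizing costs more than it gains unless $|S|=O(\lambda)$. So the private gain is $O(\lambda^2)$.

**The distributions.**
We plant one such instance at each of a sequence of sample sizes. Let $n_1=100$ and $n_{j+1}=\lceil n_j^{6a+9}\rceil$. Let $c_1,c_2,\dots$ be the sequence $1;\,1,\frac12;\,1,\frac12,\frac13;\dots$, which lets one statistic serve for all $\varepsilon$. Put

$$\rho_j=n_j^{-\gamma},\qquad d_j=\frac{c_j\rho_j}{\sqrt{n_j}},\qquad p_j=\frac{c_j\sqrt{\rho_j}}{n_j}.$$

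Then $n_j^{-2}\le p_j\le n_j^{-1}$ and $\sum_jp_j<1/2$. For $b\in\{\pm1\}^{\mathbb N}$, a record from $P_b$ has three independent coordinates:

* a *measurement* $G\sim N(\sum_jb_jn_j^{-1/2},\,1)$;
* a *tag*, equal to $jb_j$ with probability $p_j$ for each $j\ge1$, and to 0 otherwise;
* a uniform number in $[0,1]$.

The true value is $T(P_b)=\sum_jb_j(n_j^{-1/2}+d_j)$, and $\sigma_{P_b}=1$.

**The statistic.**
On $m$ records, let $j$ be the least index with $m<n_j^3$. For $i\le j$, let $\hat b_i$ be the sign of the first tag equal to $\pm i$, or 0 if there is none.

If $\hat b_j=0$, then $T$ outputs $\bar G+\sum_{i<j}\hat b_id_i$. Otherwise put $u=\sum_{i\le j}\hat b_in_i^{-1/2}+\sum_{i<j}\hat b_id_i$. Let $f_0$ and $f_1$ be the densities of $N(u,1/m)$ and $N(u+\hat b_jd_j,1/m)$. Then $T$ outputs a draw from the density proportional to

$$\big(f_1-(1-p_j)^mf_0\big)_+ .$$

The draw is made by applying the quantile function to the first record's uniform coordinate, so $T$ is deterministic.

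**LEMMA 6.** *Under $P_b^m$, the law of $\sqrt m\,(T-T(P_b))$ is within total variation distance $C_am^{-a}$ of $N(0,1)$. If $a>1/2$, then $T$ is g.a.n. at $P_b$.*

### 2.3 The Mean: Randomized Response for the Tail

At the relevant scale, most samples contain no outlier. We therefore want a private, unbiased encoding of a number $t\in[-1,1]$ whose variance is as small as possible *at $t=0$*.

Let $\alpha=e^\varepsilon$. For $t\in\{-1,0,1\}$, draw $R_\varepsilon(t)$ with probabilities proportional to the following weights.

* If $\alpha\ge2$, let $c=\frac{\alpha+2}{\alpha-1}$. The values are $-c,0,c$. The value $tc$ has weight $\alpha$ and the others have weight 1.
* If $\alpha<2$, let $c=\frac2{\alpha-1}$. The values are $\pm c,\pm\alpha c$. Weight $\alpha$ goes to the two values with the sign of $t$, or to $\pm c$ if $t=0$. The others have weight 1.

For other $t$, use $R_\varepsilon(\operatorname{sgn}t)$ with probability $|t|$ and $R_\varepsilon(0)$ otherwise. All these laws are within a factor $\alpha$ of each other. Direct calculation gives

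$$\mathbb ER_\varepsilon(t)=t,\qquad \mathbb ER_\varepsilon(0)^2=\kappa(\varepsilon).$$

This variance is less than half of the $8/\varepsilon^2$ that Laplace noise would need. The next lemma is the matching converse.

**LEMMA 7 (THREE NEIGHBORS).** *Let $L_-,L_0,L_+$ be the output laws of an $(\varepsilon,\delta)$-private algorithm on three pairwise neighboring data sets. If $|h|\le1$, then*

$$\int h\,d(L_+-L_-)\le\Big(\big(4/\kappa+O_\varepsilon(\delta)\big)\int h^2\,dL_0\Big)^{1/2}+4\delta .$$

> **Algorithm 2** (for large $n$).
> 1. Set aside $n_0=\lceil\sqrt n\rceil$ pairs $(X,X')$ of records. Average $\min\{(X-X')^2/2,\,n^{1/10}\}$ over them and add $\mathsf{Lap}(n^{1/10}/(\varepsilon n_0))$. Project the result to $[\Lambda^{-2},\Lambda^2]$ to get $\hat\sigma^2$. From here on, $n$ counts only the remaining records.
> 2. Set $L=\ell_{\beta-1}\,\hat\sigma\,\nu\sqrt n$, $M=L/\log^2n$ and $\varepsilon_1=\varepsilon/\log n$.
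> 3. Compute the head $H=\sum_iX_i\mathbf 1\{|X_i|\le M\}$ and the tail $D=\sum_iX_i\mathbf 1\{|X_i|>M\}$. Let $t$ be $D/L$ clipped to $[-1,1]$.
> 4. Draw $Y\sim\mathsf{Lap}(2M/\varepsilon_1)$ and $R=R_{\varepsilon-\varepsilon_1}(t)$. Output $(H+Y+LR)/n$.

Step 1 uses separate records, and step 4 composes mechanisms with budgets $\varepsilon_1$ and $\varepsilon-\varepsilon_1$. So the algorithm is $\varepsilon$-private.

**LEMMA 8.** *For $2<s<5$, Algorithm 2 has $\Delta_n\le(C_{s,\varepsilon}(\beta-1)+o(1))\rho$ uniformly on $\mathcal P_{s,\beta}$.*

The lower bound holds near any bounded distribution. Let $P_0$ have bounded support, mean 0 and variance 1. Let $dP_\theta=e^{\theta x-\psi(\theta)}dP_0$ be its exponential tilts, with means $\mu_\theta$ and variances $\sigma_\theta^2$. For $B>0$, set

$$y=\frac{s}{s-1}\,\ell_B\,\nu\sqrt n,\qquad p=By^{-s}.$$

Let $Q_{\theta,\pm}$ be the law that equals $\pm y$ with probability $p$ and follows $P_\theta$ otherwise.

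**LEMMA 9.** *For $2<s<5$ and $\delta_n=o(\nu)$, every $(\varepsilon,\delta_n)$-private $A$ satisfies*

$$\sup_{|\theta|\le1/\log n,\ \pm}\Delta_n(A,Q_{\theta,\pm})\ge(C_{s,\varepsilon}(B)-o(1))\rho,$$

*where the $o(1)$ term does not depend on $A$.*

### 2.4 Combining the Lemmas

**PROOF OF THEOREM 1.** Part (a) is Lemma 4, and Lemma 6 gives the stated properties of $T$. It remains to prove the lower bound.

Choose $c\in\{1,\frac12,\frac13,\dots\}$ with $8K^2c\le\varphi(2)/2$. Take a large $j$ with $c_j=c$, let $n=n_j$, and fix every bit except $b_j$. The two possible true values are $\theta_0\pm(1+c\rho)/\sqrt n$ for some $\theta_0$.

Suppose that $\Delta_n(A,P_b)\le\Delta$ for both values of $b_j$. Then comparing $A$ with $\theta_0$ guesses $b_j$ with error at most

$$\Phi(-1-c\rho)+\Delta\le\Phi(-1)-\varphi(2)c\rho+\Delta.$$

Let $X'$ be the sample, and obtain $X$ by changing every tag $\pm j$ to 0. In $X$, only the measurements depend on $b_j$, and their mean is a known constant plus $b_j/\sqrt n$. Given $X$, each zero tag was changed independently with probability at most $2p_j$. So Lemma 5 applies with $\lambda=2np_j=2c\nu$. For large $j$ it gives

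$$\Delta\ge\varphi(2)c\rho-8K^2c^2\rho-2Kc\nu\delta_n\ge\varphi(2)c\rho/4 .$$

Now draw $b$ uniformly. For infinitely many $j$, the event $\{\Delta_{n_j}(A,P_b)\ge\varphi(2)c\rho_j/4\}$ has probability at least $1/2$. By Fatou's lemma, infinitely many of these events occur with probability at least $1/2$. □

**PROOF OF THEOREM 2.** For $s<5$, Lemma 8 is the upper bound. For the lower bound, apply Lemma 9 with $P_0$ uniform on $\{\pm1\}$ and $B<\beta-1$. The mean, variance and $s$-th absolute central moment of $Q_{\theta,\pm}$ tend uniformly to $0$, $1$ and $1+B$. These laws therefore lie in $\mathcal P_{s,\beta}$ for large $n$. Let $B\uparrow\beta-1$.

For $s\ge5$, the fifth moment is bounded. Clip each record to $[-n^{1/4},n^{1/4}]$, average, and add $\mathsf{Lap}(2n^{-3/4}/\varepsilon)$. Clipping changes the mean by $O(1/n)$ and the variance by $O(n^{-3/4})$. The standardized noise has variance $O(n^{-1/2})$. The Berry–Esseen bound then gives $\Delta_n=O(n^{-1/2})$. □

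**PROOF OF COROLLARY 3.** The law of $A(X)$, the mean and the variance are continuous in $P\in\mathcal M_s$. Hence the sets

$$F_j=\{P:\Delta_n(A,P)\le jr_n\text{ for all }n\ge j\}$$

are closed. Their union contains every $P$ with $\Delta_n(A,P)=O(r_n)$.

Suppose that $F_j$ has nonempty interior. Then it contains a ball around a law $P_0$ of bounded support, since such laws are dense. After an affine change of data and output, $P_0$ has mean 0 and variance 1. The distance from $Q_{\theta,\pm}$ to $P_0$ tends to $B$, uniformly over $|\theta|\le1/\log n$. For small $B$ and large $n$, all these laws lie in $F_j$, contradicting Lemma 9. □

## 3. DETAILED ANALYSIS

### 3.1 Analysis of Subsample and Aggregate

**PROOF OF LEMMA 4.** Write $\theta=T(P)$ and $\sigma=\sigma_P$. Since $a(1-\gamma)=3\gamma/2$, we have $m^{-a}\le\rho^{3/2}$. Also $k\asymp1/\rho$.

Except with probability $O(k_0\rho^{3/2})$, every pilot is within $w/2$ of $\theta$. In that case the grid point nearest $\theta$ has score $k_0$, and points farther than $2w$ from $\theta$ have score 0. So $|c-\theta|\le2w$, except with probability

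$$O(k_0\rho^{3/2})+(2n+1)e^{-\varepsilon k_0/2}=O(\rho).$$

Condition on such a $c$. Let $U_1,\dots,U_k$ be the clipped values, centered at $\theta$ and multiplied by $\sqrt m/\sigma$. They are i.i.d. and bounded by $5(\log n)/\sigma$. Clipping does not change their c.d.f. $F$ on $|x|<(\log n)/\sigma$. Therefore $\mathsf K(U_1)=O(\rho^{3/2})$, and

$$\omega:=\int|F-\Phi|=O(\rho^{3/2}\log n).$$

Let $\chi$ be the characteristic function of $U_1$. Integration by parts gives $|\chi(t)-e^{-t^2/2}|\le|t|\omega$. For $1\le|t|\le\sqrt k$, this yields $|\chi(t)|\le e^{-1/2}+o(1)$. For $|t|\le1$,

$$1-|\chi(t)|^2=\mathbb E[1-\cos t(U_1-U_2)]\ge\tfrac{2}{\pi^2}t^2\Pr(1\le|U_1-U_2|\le3)=\Omega(t^2).$$

So for some $c_0>0$, both $|\chi(t)|$ and $e^{-t^2/2}$ are at most $e^{-c_0\min(t^2,1)}$ on $|t|\le\sqrt k$. Telescoping the product gives, for $|t|\le k$,

$$|\chi(t/\sqrt k)^k-e^{-t^2/2}|\le\sqrt k\,|t|\,\omega\,e^{-c_0(k-1)\min(t^2/k,\,1)}.$$

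The smoothing bound with cutoff $k$ now gives

$$\mathsf K\Big(k^{-1/2}\sum_iU_i\Big)=O(\sqrt k\,\omega+1/k)=O(\rho\log n).$$

The standardized Laplace noise has variance $O(\rho\log^2n)$. Finally, $km/n=1-O(\rho\log^2n)$, so rescaling from $\sqrt{km}$ to $\sqrt n$ costs the same order. □

### 3.2 Analysis of Rare Records

**PROOF OF LEMMA 5.** Let $e(x)$ be the probability that the guess on input $x$ differs from $\operatorname{sgn}S(x)$. Let $e_b(x)$ be the probability that the guess on $X'$ differs from $\operatorname{sgn}S(x)$, given $X=x$ and $b$.

By group privacy, altering $j$ records changes the probability of this event by at most $(e^{j\varepsilon}-1)e(x)+je^{j\varepsilon}\delta$. Averaging over $j$ and using $\lambda\le1$ gives

$$|e_b(x)-e(x)|\le K\lambda\,(e(x)+\delta).$$

Given $b$, the error probability equals $\Phi(-1)+\int e_b\operatorname{sgn}(bS)\,d\Pi_b$. Let $\bar\Pi=(\Pi_++\Pi_-)/2$, so that $(d\Pi_+-d\Pi_-)/2=\tanh(S)\,d\bar\Pi$. The average error is then at least

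$$\Phi(-1)+\int e\cdot(\tanh|S|-K\lambda)\,d\bar\Pi-K\lambda\delta .$$

The integral is at least $-K\lambda\,\bar\Pi(\tanh|S|<K\lambda)$. The last probability is at most $2K\lambda$. This is trivial if $K\lambda>1/2$. Otherwise the event implies $|S|<2K\lambda$, and $S$ has density at most $1/2$. □

**PROOF OF LEMMA 6.** Let $j$ be the index used by $T$. We handle the bits before $j$, the bits after $j$, and bit $j$ in turn.

*Earlier bits.* For $i<j$ we have $m\ge n_i^3$, so $mp_i\ge m^{1/3}$. Let $T^*$ be $T$ with the true $b_i$ in place of $\hat b_i$ for all $i<j$. Then $|T-T^*|\le1$ almost surely, and $\Pr(T\ne T^*)\le me^{-m^{1/3}}$. It suffices to prove both claims for $T^*$.

*Later bits.* Since $n_{j+1}\ge m^{2a+3}$, the bits after $j$ contribute at most $4m^{-a-3/2}$ to each of $\mathbb EG$ and $T(P_b)$. Ignoring them costs $O(m^{-a-1})$ in total variation.

*Bit $j$.* Define $f_0,f_1$ using the true bits, and put

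$$q=1-(1-p_j)^m,\qquad \eta=\int((1-q)f_0-f_1)_+.$$

After the reductions above, the target density is $f_1$ and $T^*$ has density

$$(1-q)f_0+\frac{q}{q+\eta}\,\big(f_1-(1-q)f_0\big)_+ .\tag{1}$$

Its excess over $f_1$ is $((1-q)f_0-f_1)_+$. So the total variation distance is exactly $\eta$.

Put $v=\sqrt{m/(n_j\rho_j)}$ and $D=\sqrt m\,d_j$. Then $D=c_j\rho_j^{3/2}v\le v$ and $mp_j=Dv$. For standard normal $Z$,

$$\eta\le\mathbb E\big(e^{-Dv}-e^{-DZ-D^2/2}\big)_+\le D\,\mathbb E(Z+D/2-v)_+\le D\,\varphi(v/2).$$

Since $v^{1+2a}\varphi(v/2)$ is bounded, we get $\eta\le C_a\rho_j^{3/2}v^{-2a}$. This equals $C_am^{-a}$, because $(n_j\rho_j)^a\rho_j^{3/2}=1$. The first claim follows.

For the second claim, let $f$ be the density of $\sqrt m\,(T^*-T(P_b))$, with the later bits restored. By (1) and $1-q\le e^{-D^2}$,

$$f(z)\le e^{-D^2}\varphi(z-z_1)+\varphi(z-z_2),\qquad |z_1|\le D+4,\quad |z_2|\le4 .$$

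So every moment of $f$ is bounded uniformly in $m$. By Hölder's inequality, for every fixed $r>1$,

$$\Big|\int zf\Big|\le\int|z|\,|f-\varphi|=O(m^{-a(1-1/r)}).$$

If $a>1/2$, a large $r$ makes this $O(m^{-1/2})$. The bias is then $O(1/m)$. □

### 3.3 Analysis of the Mean Estimator

**PROOF OF LEMMA 8.** All estimates are uniform on $\mathcal P_{s,\beta}$, and $\tilde O$ hides powers of $\log n$. Write $\ell=\ell_{\beta-1}$. We repeatedly use $n^{1-s/2}=\nu^{s+1}$ and $n^{-1/2}=o(\rho)$.

The truncation bias in step 1 tends to 0, since $s>2$. By Hoeffding's inequality and the Laplace tail bound, $\hat\sigma=(1+o(1))\sigma$ except with probability $o(1/n)$. Condition on such a $\hat\sigma$. Setting aside $2n_0$ records changes the scaling by a factor $1+o(\rho)$, which we may ignore.

*Separating the head.* Let $N$ count the records with $|X_i|>M$. Let $\mu_M$ and $\sigma_M^2$ be the mean and variance of a record conditioned on $|X_i|\le M$. The moment bound gives

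$$\mathbb EN=\tilde O(\nu),\qquad\sqrt n\,|\mu_M-\mu|=\tilde O(\nu^2),\qquad|\sigma_M^2-\sigma^2|=\tilde O(\nu^3).$$

The standardized output is

$$\frac{H-(n-N)\mu_M}{\sigma\sqrt n}+W,\qquad W=\frac{(n-N)\mu_M-n\mu+Y+LR}{\sigma\sqrt n}.$$

Condition on $Y$, $R$, and the positions and values of the tail records. Then $W$ is fixed, and $H$ is a sum of $n-N$ i.i.d. terms. If $N\le\sqrt n$, the Berry–Esseen bound puts the first summand within $o(\rho)$ of $N(0,1)$. The event $N>\sqrt n$ has probability $o(\rho)$. So, uniformly in $x$, the c.d.f. of the standardized output is

$$\mathbb E\Phi(x-W)+o(\rho)=\Phi(x)-\varphi(x)\Big(\mathbb EW+\frac x2\,\mathbb EW^2\Big)+O(\mathbb E|W|^3)+o(\rho).\tag{2}$$

*Second and third moments.* The variable $W-LR/(\sigma\sqrt n)$ has $L^3$ norm

$$\tilde O(\nu^2)+O(n^{-1/2})+O(\nu/\log n)=o(\nu).$$

Also, $R$ is bounded, and $t=0$ with probability $1-o(1)$. Hence

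$$\mathbb EW^2=(\kappa\ell^2+o(1))\rho,\qquad\mathbb E|W|^3=O(\nu^3).$$

*The bias.* We have $\mathbb E[(n-N)\mu_M]=n\mu-\mathbb ED$ and $\mathbb ER=\mathbb Et$. Therefore

$$\sigma\sqrt n\,|\mathbb EW|\le\mathbb E(|D|-L)_+\le n\,\mathbb E(|X_1|-L)_++L\,\mathbb E(N-1)_+ .$$

Since $\mathbb E(N-1)_+\le(\mathbb EN)^2$, the last term contributes $\tilde O(\nu^3)$ to $|\mathbb EW|$.

For the other term, let $Z=|X_1-\mu|/\sigma$ and $z=(L-\Lambda)/\sigma=(1+o(1))\ell\nu\sqrt n$. Then $(|X_1|-L)_+\le\sigma(Z-z)_+$. Maximizing $(u-z)/u^s$ over $u$ gives

$$(Z-z)_+\le\frac{(s-1)^{s-1}}{s^s}\,z^{1-s}Z^s\mathbf 1\{Z>z\}.$$

By Jensen's inequality,

$$\mathbb EZ^s\mathbf 1\{Z>z\}\le\beta-(\mathbb EZ^2\mathbf 1\{Z\le z\})^{s/2}=\beta-1+o(1).$$

Combining these with the definition of $\ell$,

$$|\mathbb EW|\le\Big(\frac{(s-1)^{s-1}}{s^s}(\beta-1)\ell^{1-s}+o(1)\Big)\rho=\Big(\frac{\kappa\ell^2x_s}{s-1}+o(1)\Big)\rho .$$

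Substituting into (2) gives

$$\Delta_n\le\kappa\ell^2\rho\,\sup_{x\ge0}\varphi(x)\Big(\frac{x_s}{s-1}+\frac x2\Big)+o(\rho).$$

The derivative in $x$ has the sign of $\frac12-\frac{xx_s}{s-1}-\frac{x^2}2$, which is decreasing and vanishes at $x_s$. The supremum is therefore $\varphi(x_s)/(2x_s)$. □

### 3.4 Analysis of the Sharp Lower Bound

**PROOF OF LEMMA 7.** Let $\alpha=e^\varepsilon$. Put $(h_1,h_2)=(1/\alpha,1/\alpha)$ if $\alpha<2$, and $(h_1,h_2)=(\alpha,2)/((\alpha+2)(\alpha-1))$ otherwise. We claim that on $[1,\alpha]^3$,

$$\frac{(u-w)^2}{v}\le(\alpha-1)^2\big(h_1(u+w)-h_2v\big).\tag{3}$$

The left side is convex, so it suffices to check the vertices. There (3) reduces to

$$2h_1\ge\alpha h_2,\qquad(\alpha+1)h_1-h_2\ge1,\qquad(\alpha+1)h_1-\alpha h_2\ge1/\alpha .$$

All three hold in both cases. By homogeneity, (3) holds for all positive triples whose ratios are at most $\alpha$. In both cases we also have $(\alpha-1)^2(2h_1-h_2)=4/\kappa$.

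Let $l_-,l_0,l_+$ be densities of the three laws, and put $\tilde l_i=\min\{l_i,\ \alpha\min_jl_j\}$. Privacy gives $\int(l_i-\tilde l_i)\le2\delta$. At each point, the $\tilde l_i$ either all vanish or have ratios at most $\alpha$. Integrating (3) gives

$$\int\frac{(\tilde l_+-\tilde l_-)^2}{\tilde l_0}\le\frac4\kappa+O_\varepsilon(\delta).$$

Apply Cauchy–Schwarz to $\int h(\tilde l_+-\tilde l_-)$ and use $\tilde l_0\le l_0$. Restoring the removed mass costs at most $4\delta$. □

**PROOF OF LEMMA 9.** Let $\Delta$ be the supremum in the statement, and write $x=x_s$ and $\ell=\ell_B$. The expected number of outliers, and the standardized shift they cause in the mean, are

$$\lambda=np=\kappa x\ell\,\nu,\qquad \tau=\sqrt n\,py=\frac{s}{s-1}\,\kappa x\ell^2\rho .$$

Draw $\theta$ uniformly from $[-1/\log n,1/\log n]$, and draw $X\sim P_\theta^n$. Independently, let $I$ contain each index with probability $p$. Form $X^\pm$ by replacing the records in $I$ with $\pm y$. Given $\theta$, the data set $X^\pm$ is an i.i.d. sample from $Q_{\theta,\pm}$.

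Let $\tilde\sigma$ be the function of $X$ supplied by Lemma 10 in the appendix. Define

$$W_0=\frac{\sqrt n\,(A(X)-\bar X)}{\tilde\sigma},\qquad W_\pm=\frac{\sqrt n\,(A(X^\pm)-\bar X)}{\tilde\sigma}.$$

All three are centered at the mean of the unaltered sample.

*What accuracy requires.* The law $Q_{\theta,\pm}$ has mean $\mu_\theta+(\pm\tau+o(\rho))/\sqrt n$ and variance $\sigma_\theta^2+O(\nu^3)$. Moreover, $\sigma_\theta\to1$ uniformly. So for $|z|\le1$, the probability that $A(X^\pm)\le\mu_\theta+z\sigma_\theta/\sqrt n$ is within $\Delta+o(\rho)$ of $\Phi(z)\mp\tau\varphi(z)$.

Apply Lemma 10 with $z=-x$ for $X^+$ and with $z=x$ for $X^-$. Its error term is $o(\rho)$ because $s<5$. We find that both $\mathbb E\Phi(-x-W_+)$ and $\mathbb E\Phi(-x+W_-)$ are at most

$$\Phi(-x)-\tau\varphi(x)+\Delta+o(\rho).$$

Write $\Phi(-x+w)-\Phi(-x)=f(w)+g(w)$, with $f$ odd and $g$ even. Adding the two inequalities gives

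$$2\Delta\ge2\tau\varphi(x)+\mathbb Eg(W_+)+\mathbb Eg(W_-)-\big[\mathbb Ef(W_+)-\mathbb Ef(W_-)\big]-o(\rho).\tag{4}$$

Here $|f|\le1/2$. The function $g$ is nonnegative and increasing in $|w|$, because $g'(w)=\frac12(\varphi(w-x)-\varphi(w+x))$. As $w\to0$,

$$f(w)\sim\varphi(x)w,\qquad g(w)\sim x\varphi(x)w^2/2.$$

*What noise costs.* Let $V=\mathbb Eg(W_0)$. The set $I$ is empty with probability at least $1-\lambda$, so $\mathbb Eg(W_\pm)\ge(1-\lambda)V$.

*What noise allows.* Let $\zeta=1/\log n$. Split $f=f_1+f_2$, where $f_1(w)=f(w)\mathbf 1\{|w|\le\zeta\}$. Then

$$|f_1|\le\zeta,\qquad f_1^2\le\big(2\varphi(x)/x+o(1)\big)g,\qquad|f_2|=O(\zeta^{-2})\,g .$$

We bound the bracket in (4) by conditioning on $X$ and $I$, using $\Pr(|I|=j)\le\lambda^j/j!$. The case $I=\emptyset$ contributes nothing. The remaining contributions are as follows.

* By group privacy, $f_2$ contributes at most $2\sum_{j\ge1}\frac{\lambda^j}{j!}e^{j\varepsilon}(\mathbb E|f_2(W_0)|+j\delta_n)$. This is $O(\lambda\zeta^{-2})V+O(\lambda\delta_n)=o(1)V+o(\rho)$.
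* On $|I|\ge2$, the function $f_1$ contributes $O(\lambda^2\zeta)=o(\rho)$.
* On $|I|=1$, the data sets $X,X^+,X^-$ are pairwise neighbors. By Lemma 7 and Jensen's inequality, $f_1$ contributes at most $\lambda\sqrt{(8\varphi(x)/(\kappa x)+o(1))V}+o(\rho)$.

Inserting these bounds into (4) gives

$$2\Delta\ge2\tau\varphi(x)+(2-o(1))V-\lambda\sqrt{\Big(\frac{8\varphi(x)}{\kappa x}+o(1)\Big)V}-o(\rho).$$

Minimizing over $V\ge0$, we conclude that

$$\Delta\ge\varphi(x)\Big(\tau-\frac{\lambda^2}{2\kappa x}\Big)-o(\rho)=\varphi(x)\,\kappa x\ell^2\rho\,\frac{s+1}{2(s-1)}-o(\rho)=\big(C_{s,\varepsilon}(B)-o(1)\big)\rho.\qquad\square$$

## APPENDIX

### A. POSTERIOR APPROXIMATION

The following is a standard Bernstein–von Mises estimate, stated in the form we need.

**LEMMA 10.** *Let $P_\theta$ be as in Section 2.3. Let $\theta$ be uniform on $[-1/\log n,1/\log n]$, and let $X\sim P_\theta^n$. There is a positive function $\tilde\sigma$ of $X$ with the following property. For every $|z|\le1$ and every real random variable $Y$ that is independent of $\theta$ given $X$,*

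$$\Pr\Big(Y\le\mu_\theta+\frac{z\sigma_\theta}{\sqrt n}\Big)=\mathbb E\,\Phi\Big(z-\frac{\sqrt n\,(Y-\bar X)}{\tilde\sigma}\Big)+O\Big(\frac{\log^3n}{\sqrt n}\Big).$$

*The implied constant depends only on $P_0$.*

**PROOF.** Let $r=\log n$, and recall that $\mu_\theta=\psi'(\theta)$ and $\sigma_\theta^2=\psi''(\theta)$. For large $n$, on $[-1/r,1/r]$, we have $\psi''\in[3/4,5/4]$ and $\psi'''=O(1)$.

Call $X$ *typical* if $\bar X=\mu_{\hat\theta}$ for some $|\hat\theta|\le1/r-r/\sqrt n$. Set $\tilde\sigma=\sigma_{\hat\theta}$ for typical $X$, and $\tilde\sigma=1$ otherwise. The sample is typical whenever $|\theta|\le1/r-2r/\sqrt n$ and $|\bar X-\mu_\theta|\le r/(2\sqrt n)$. By Hoeffding's inequality, it is atypical with probability $O(r^2/\sqrt n)$.

Fix a typical $X$, and let $u=\sqrt n\,\tilde\sigma(\theta-\hat\theta)$. On the support of the prior, the posterior density of $u$ is proportional to

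$$\exp\big(-n[\psi(\theta)-\psi(\hat\theta)-\psi'(\hat\theta)(\theta-\hat\theta)]\big).$$

This is at most $e^{-u^2/4}$ throughout the support. The range $|u|\le r/2$ lies inside the support, and there the expression equals $\exp(-u^2/2+O(r^3/\sqrt n))$. So the posterior of $u$ is within total variation distance $O(r^3/\sqrt n)$ of $N(0,1)$.

On the same range, Taylor expansion gives

$$\mu_\theta+\frac{z\sigma_\theta}{\sqrt n}=\bar X+\frac{\tilde\sigma}{\sqrt n}\big(u+z+O(r^2/\sqrt n)\big).$$

The event in the lemma is therefore $u\ge\sqrt n\,(Y-\bar X)/\tilde\sigma-z+O(r^2/\sqrt n)$. Since $u$ and $Y$ are independent given $X$, integrating over $u$, and then over $Y$ and $X$, proves the lemma. □
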